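# Sharp convergence rates for nonnegative periodic out-of-focus deblurring of images with black areas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegativity constraints are observed to improve restorations, especially of images with black areas. This paper determines how large the improvement can be in a continuous periodic model of out-of-focus blur. The image lies in $H^s$ with $s>1$, the noise has size $\delta$ in $L^p$, and the error is measured in $L^2$. The restoration is a global minimizer of a constrained $\ell_p$–$\ell_q$ functional whose regularization term controls the $H^s$ norm and is finite at the image.

Two error bounds of the form $O(\delta^{s/(s+\gamma)})$ are shown for all but countably many blur diameters. If every closed geodesic of the torus meets the interior of the black set, then $\gamma=3/4+3/(2p)$ for $0<p\le2$. If this interior is merely nonempty and $p=2$, then $\gamma=5/2$. Examples show that no method has a better worst-case order near a nonzero image, even if the black set is known. For the second bound, this assumes that the image is positive along some closed geodesic. On the same images, the worst-case order of unconstrained Tikhonov regularization corresponds to $\gamma\ge7/2$ for almost every diameter.

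**Keywords:** constrained minimization, ill-posed problem, image deblurring, lower bound, small divisors

## 1. Introduction

The restoration of a blurred and noisy image often is formulated as the minimization problem

$$
x_\mu^+\in\arg\min_{x\ge0}\left\{\frac1p\|Ax-b\|_p^p+\frac\mu q\|Lx\|_q^q\right\},\qquad 0<p,q\le2. \tag{1}
$$

Here $A$ models the blur, $b$ represents the data, $L$ is a regularization operator, and $\mu>0$.

Buccini, Pasha, and Reichel [1] showed that (1) is a regularization method in finite dimensions, without giving a rate. They recommend periodic blurring matrices for images that are black near the edges. They also report that the constraint reduces the error, and attribute the larger gain in one of their experiments to a larger black area. We ask how much a black area can be worth. For out-of-focus blur it changes the order of convergence, and the order depends on the position of the black area rather than on its size.

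To obtain results that do not depend on the number of pixels, we work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Out-of-focus blur of diameter $0<\rho<1$ is given by

$$
(Ax)(u)=\frac4{\pi\rho^2}\int_{|v|\le\rho/2}x(u-v)\,dv .
$$

We write $\hat h(k)$, $k\in\mathbb Z^2$, for the Fourier coefficients of $h$, and set $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\|h\|_{H^t}^2=\sum_k\langle k\rangle^{2t}|\hat h(k)|^2$. Throughout, $s>1$, so that functions in $H^s$ are continuous. The desired image $x_{\rm true}\in H^s$ is nonnegative and not identically zero. The data satisfy

$$
\|b-Ax_{\rm true}\|_p\le\delta\le1
$$

in the (quasi-)norm of $L^p(\mathbb T^2)$.

The minimization in (1) is over $H^s$. We assume that $L:H^s\to\ell^2$ is bounded and linear, with $\|x\|_{H^s}\le C\|Lx\|_2$. An example is $L=W(I-\Delta)^{s/2}$, where $W$ is the analysis operator of a tight frame. The letters $c$ and $C$ denote positive constants that may change from line to line.

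The *black area* $\omega$ is the interior of the set $\{x_{\rm true}=0\}$. It is not known to the method (1). A *closed geodesic* is a set

$$
\Gamma_{m,t}=\{u\in\mathbb T^2:\ m\cdot u\equiv t \pmod 1\},
$$

where $m\in\mathbb Z^2$ has coprime entries. We consider two situations:

- **(G)** every closed geodesic meets $\omega$;
- **(T)** $\omega\neq\emptyset$, and $x_{\rm true}>0$ on some closed geodesic.

An image with a black frame, however thin, satisfies (G). An image whose zero set is a small disc satisfies (T).

We prove error bounds $O(\delta^{s/(s+\gamma)})$ for (1) with $\mu=\delta^p$, provided that $\|Lx_{\rm true}\|_q<\infty$. The exponents are as follows.

| Image | Diameters $\rho$ | Fidelity term | $\gamma$ |
|---|---|---|---|
| (G) | all but countably many | $0<p\le2$ | $\frac34+\frac3{2p}$ |
| (T) | all but countably many | $p=2$ | $\frac52$ |
| (T) | almost all | $1\le p\le2$ | any $\gamma>\frac52$ |

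The values $\frac34+\frac3{2p}$ and $\frac52$ cannot be lowered by any method, in the worst case over an $H^s$-neighborhood of images with the same zero set. For comparison, unconstrained Tikhonov regularization has $\gamma\ge7/2$ on these neighborhoods for almost every $\rho$. We also treat white Gaussian noise. There, for almost every $\rho$, any nonempty black area yields the same minimax exponent as a blur whose eigenvalues decay like $|k|^{-3/2}$ without oscillation.

Rates for constrained Tikhonov regularization usually are derived from projected source conditions or variational inequalities; see [2, 3] and the survey [4]. Donoho *et al* [5] explain the benefit of positivity for nearly black objects, whereas our images may be almost entirely bright. Johnstone and Raimondo [6] showed that small divisors lower the rate of unconstrained periodic deconvolution with a boxcar. On the real line, decay assumptions on the solution can compensate for zeros of the transfer function [7, 8]. We are not aware of earlier sharp rates for out-of-focus blur in terms of the black area, even when this area is known.

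Several of our tools are borrowed. Condition (G) is a form of the geometric control condition [9]. Lemmas 3 and 4 are in the spirit of the work of Kahane [10] and Jaffard [11] on lacunary Fourier series. The choice of $\mu$ follows Cheng and Yamamoto [12]. The examples in section 5 adapt Knapp's wave packets (see [13]) and the quasimodes used for damped waves on the torus [14]. The new steps are the description of neighboring small eigenvalues in lemma 2 and the one-sided stability estimates of section 3.

Section 2 studies the eigenvalues of $A$, and section 3 derives the stability estimates. Section 4 turns them into error bounds, which section 5 shows to be sharp. The unconstrained method is discussed in section 6 and white noise in section 7. Section 8 summarizes the results and their limits.

## 2. Small eigenvalues of the blurring operator

We have $\widehat{Ax}(k)=a(k)\hat x(k)$, where

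$$
a(\xi)=\frac{2J_1(\pi\rho|\xi|)}{\pi\rho|\xi|},\qquad a(0)=1,
$$

and $J_1$ is the Bessel function of order one. The modulus–phase representation of $J_1$ [15, section 10.18] gives, for $k\ne0$,

$$
a(k)=\alpha(k)\sin(\pi\varphi(k)),\qquad \varphi(k)=\Phi(\rho|k|),\qquad c|k|^{-3/2}\le\alpha(k)\le C|k|^{-3/2}. \tag{2}
$$

The function $\Phi$ is smooth, increasing, and independent of $\rho$. It satisfies

$$
\Phi(t)=t-\tfrac14+O(t^{-1}),\qquad \Phi'(t)=1+O(t^{-2}),\qquad t\to\infty. \tag{3}
$$

Let $d(k)=\operatorname{dist}(\varphi(k),\mathbb Z)$. Then

$$
c|k|^{-3/2}d(k)\le|a(k)|\le C|k|^{-3/2}d(k). \tag{4}
$$

**Definition 1.** The diameter $\rho$ is *admissible* if $\rho^2$ is irrational and $a(k)\neq0$ for all $k\in\mathbb Z^2$.

Only countably many diameters are not admissible. Admissibility places no quantitative restriction on individual eigenvalues, but it does restrict how small eigenvalues can cluster. An *$R$-square* is a translate of $\{0,\dots,R-1\}^2$ by an integer vector.

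**Lemma 2.** *Let $\rho^2$ be irrational and let $R\in\mathbb N$. There are $\eta\in(0,1)$ and $K>3R$ such that, for every $R$-square $Q$:*

*(a) the points $k\in Q$ with $|k|\ge K$ and $d(k)\le\eta$ are collinear;*

*(b) at most two points $k\in Q$ satisfy $|k|\ge K$ and $d(k)\le\eta/|k|$.*

**Proof.** Suppose that (a) fails for all $\eta$ and $K$. After passing to a subsequence, we find fixed linearly independent $m,m'\in\mathbb Z^2$ and points $k_j$ with $|k_j|\to\infty$, such that $d$ tends to zero at $k_j$, $k_j+m$, and $k_j+m'$. We may assume that $\theta_j=k_j/|k_j|$ converges to a unit vector $\theta$.

By (3), $\varphi(k_j+m)-\varphi(k_j)\to\rho\,\theta\cdot m$. Hence $\rho\,\theta\cdot m\in\mathbb Z$, and likewise $\rho\,\theta\cdot m'\in\mathbb Z$. It follows that $\rho\theta\in\mathbb Q^2$. Then $\rho^2=|\rho\theta|^2$ is rational, a contradiction.

Suppose that (b) fails for all $\eta$ and $K$. By (a), we may take the offending triples to be $k_j+tm$, $t\in\{0,t_1,t_2\}$, with fixed $m\in\mathbb Z^2\setminus\{0\}$ and fixed integers $0<t_1<t_2$. At these points $d=o(1/|k_j|)$, and again $\theta_j\to\theta$. As above, $t_1\rho\,\theta\cdot m\in\mathbb Z$.

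Taylor expansion and (3) give

$$
\varphi(k_j+tm)=\varphi(k_j)+t\rho\,\theta_j\cdot m+t^2\rho\,\frac{|m|^2-(\theta_j\cdot m)^2}{2|k_j|}+O(|k_j|^{-2}).
$$

Therefore

$$
\begin{aligned}
&(t_2-t_1)\varphi(k_j)-t_2\varphi(k_j+t_1m)+t_1\varphi(k_j+t_2m)\\
&\qquad=t_1t_2(t_2-t_1)\rho\,\frac{|m|^2-(\theta_j\cdot m)^2}{2|k_j|}+O(|k_j|^{-2}).
\end{aligned}
$$

The left-hand side is an integer plus $o(1/|k_j|)$. The right-hand side tends to zero, so this integer eventually vanishes. Multiplying by $|k_j|$ and passing to the limit yields $(\theta\cdot m)^2=|m|^2$. Thus $t_1^2\rho^2|m|^2$ is an integer, which again is a contradiction. □

## 3. Stability estimates

In this section $\omega$ is any nonempty open set. We fix $\chi\in C^\infty(\mathbb T^2)$ with $\chi>0$ on $\omega$ and $\chi=0$ elsewhere, and put $g=\chi^2$.

### 3.1. Frequencies that the constraint recovers

Call $\Lambda\subset\mathbb Z^2$ *observable* if, for some $c_0>0$,

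$$
\|\chi f\|_2^2\ge c_0\|f\|_2^2 \tag{5}
$$

for all complex-valued $f\in L^2$ with frequencies in $\Lambda$. We first show that this property can be checked on squares of fixed size.

**Lemma 3.** *For every $c_0>0$ there is an $R$ with the following property. If $\Lambda\subset\mathbb Z^2$ and (5) holds whenever the frequencies of $f$ lie in $\Lambda\cap Q$ for some $R$-square $Q$, then $\Lambda$ is observable.*

**Proof.** Let $g_R$ be the Fejér mean of $g$, with coefficients $\hat g(k)\prod_{i=1}^2(1-|k_i|/R)_+$. Choose $R$ so that $\|g-g_R\|_\infty\le c_0/2$.

Let $f$ be a trigonometric polynomial with frequencies in $\Lambda$, and let $f_Q$ be its part with frequencies in $Q$. Exactly $\prod_i(R-|k_i-l_i|)_+$ squares contain both $k$ and $l$. Hence

$$
\int g_R|f|^2=R^{-2}\sum_Q\|\chi f_Q\|_2^2\ge c_0R^{-2}\sum_Q\|f_Q\|_2^2=c_0\|f\|_2^2 .
$$

Thus (5) holds with $c_0/2$, and it extends by density. □

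**Lemma 4.** *(a) There is $c_0>0$ such that (5) holds for all $f$ with at most three frequencies.*

*(b) Under (G), there is $c_0>0$ such that (5) holds for all trigonometric polynomials with collinear frequencies.*

**Proof.** (a) Otherwise there is a sequence of triples of distinct frequencies $k^{(1)},k^{(2)},k^{(3)}$ for which the smallest eigenvalue of the Gram matrix $[\hat g(k^{(i)}-k^{(j)})]$ tends to zero. Along a subsequence, each difference $k^{(i)}-k^{(j)}$ is constant or tends to infinity.

After reordering, the matrices converge to a block diagonal matrix. Each block is the Gram matrix of distinct exponentials for the weight $g$. It is positive definite, because a nonzero trigonometric polynomial cannot vanish on $\omega$. This is a contradiction.

(b) We can write $f(u)=e^{2\pi ik\cdot u}P(m\cdot u)$, where $m$ has coprime entries and $P$ is $1$-periodic. Then

$$
\|\chi f\|_2^2=\int_0^1G_m(t)|P(t)|^2dt,\qquad G_m(t)=\sum_{j\in\mathbb Z}\hat g(jm)e^{2\pi ijt}.
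$$

The number $G_m(t)$ is the mean of $g$ over $\Gamma_{m,t}$. It is continuous in $t$ and positive by (G). Moreover, $G_m\to\hat g(0)>0$ uniformly as $|m|\to\infty$. Hence $\inf_{m,t}G_m(t)>0$. □

The sign constraint enters through the next lemma.

**Lemma 5.** *Let $\Lambda$ be observable and let $\gamma>1$. There are $C$ and $K'$ such that every real $h\in L^2$ with $h\ge0$ on $\omega$ satisfies*

$$
\|h\|_{H^{-\gamma}}^2\le C\sum_{k\notin\Lambda\ \text{or}\ |k|\le K'}\langle k\rangle^{-2\gamma}|\hat h(k)|^2 .
$$

**Proof.** Let $B$ be the Fourier multiplier $\langle k\rangle^{-\gamma}$. Split $Bh=f_1+f_2$, with frequencies inside and outside $\Lambda$, respectively. Applying (5) to $f_1$ gives

$$
\|h\|_{H^{-\gamma}}\le C\|\chi Bh\|_2+C\|f_2\|_2 .
$$

Since $\chi h\ge0$, each Fourier coefficient of $\chi h$ is bounded in modulus by $\int\chi h$. As $\sum_k\langle k\rangle^{-2\gamma}<\infty$ and $\chi$ is smooth,

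$$
\|B(\chi h)\|_2\le C\int\chi h\le C\|h\|_{H^{-\gamma-1}} .
$$

The commutator $\chi B-B\chi$ has the entries $\hat\chi(k-l)(\langle l\rangle^{-\gamma}-\langle k\rangle^{-\gamma})$. Their moduli are at most $C|\hat\chi(k-l)|\langle k-l\rangle^{\gamma+2}\langle l\rangle^{-\gamma-1}$. By Young's convolution inequality, the commutator is bounded from $H^{-\gamma-1}$ to $L^2$. We obtain

$$
\|h\|_{H^{-\gamma}}\le C\|f_2\|_2+C\|h\|_{H^{-\gamma-1}} .
$$

The frequencies $|k|>K'$ contribute at most $\|h\|_{H^{-\gamma}}/K'$ to the last norm. For large $K'$, this contribution is absorbed by the left-hand side. □

### 3.2. The case $p=2$

**Proposition 6.** *Let $\rho$ be admissible. Every real $h\in L^2$ with $h\ge0$ on $\omega$ satisfies*

$$
\|h\|_{H^{-5/2}}\le C\|Ah\|_2 . \tag{6}
$$

*Under (G), it also satisfies*

$$
\|h\|_{H^{-3/2}}\le C\|Ah\|_2 . \tag{7}
$$

*The constants depend only on $\rho$ and $\omega$.*

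**Proof.** Take $c_0$ from lemma 4(a), then $R$ from lemma 3, and then $\eta$ and $K$ from lemma 2. By lemma 2(b), the set

$$
\Lambda_1=\{k:\ |k|\ge K,\ d(k)\le\eta/|k|\} \tag{8}
$$

is observable. By (4) and admissibility, $|a(k)|\ge c\langle k\rangle^{-5/2}$ holds outside $\Lambda_1$ and on any fixed finite set. Lemma 5 with $\gamma=5/2$ now gives (6).

For (7), repeat the argument with lemma 4(b), lemma 2(a), the set $\{k:|k|\ge K,\ d(k)\le\eta\}$, and $\gamma=3/2$. □

### 3.3. The case $p<2$

For a general function with frequencies of size $N$, passing from the $L^p$ norm to the $L^2$ norm costs a factor $N^{2(1/p-1/2)}$. For the functions $Ah$ that occur here, the dimension $2$ in this exponent can be replaced by $3/2$.

**Proposition 7.** *Let $\rho$ be admissible, assume (G), and let $0<p\le2$ and $\beta=\frac32(\frac1p-\frac12)$. For all $N\ge1$ and all real $h\in H^s$ with $h\ge0$ on $\omega$,*

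$$
\|Ah\|_2\le C\left(N^\beta\|Ah\|_p+N^{-s-3/2}\|h\|_{H^s}\right). \tag{9}
$$

**Proof.** Put $y=Ah$ and consider the Fejér kernel

$$
F_n(t)=\frac{\sin^2(\pi nt)}{n\sin^2(\pi t)}=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{2\pi ijt}.
$$

By (2) and (7),

$$
\sum_{k\ne0}F_n(\varphi(k))|\hat y(k)|^2\le\frac1n\sum_{k\ne0}\alpha(k)^2|\hat h(k)|^2\le\frac Cn\|y\|_2^2 .
$$

Fix $n$ so that $C/n\le1/4$. By (3), we have $F_n(\rho|k|-\frac14)\le F_n(\varphi(k))+\frac14$ for all but finitely many $k$. For the exceptions we use $|\hat y(k)|\le\|y\|_1$. This gives

$$
\sum_kF_n(\rho|k|-\tfrac14)|\hat y(k)|^2\le\tfrac12\|y\|_2^2+C\|y\|_1^2 .
$$

The term $j=0$ of $F_n$ contributes $\|y\|_2^2$ to the left-hand side. Therefore

$$
\|y\|_2^2\le C\|y\|_1^2+2\sum_{0<|j|<n}|S_j|,\qquad S_j=\sum_ke^{2\pi ij\rho|k|}|\hat y(k)|^2 . \tag{10}
$$

We bound $S_j$ by the classical dispersive estimate for the wave equation (cf. [16]), whose proof we recall. Let $0\le\psi\le1$ be smooth, with $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. For fixed $t\ne0$,

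$$
\sup_u\Big|\sum_k\psi(|k|/N)e^{2\pi i(t|k|+k\cdot u)}\Big|\le CN^{3/2}. \tag{11}
$$

Indeed, apart from a bounded term, the sum splits into dyadic pieces with cutoffs $\psi_1(|k|/M)$, where $\psi_1(r)=\psi(r)-\psi(2r)$ and $1\le M\le N$. By Poisson summation, such a piece equals $\sum_{l\in\mathbb Z^2}I(u+l)$, where

$$
I(v)=\int_{\mathbb R^2}\psi_1(|\xi|/M)e^{2\pi i(t|\xi|+v\cdot\xi)}d\xi .
$$

If $|t|/2\le|v|\le2|t|$, then polar coordinates and $|J_0(z)|\le Cz^{-1/2}$ give $|I(v)|\le CM^{3/2}$. Otherwise the gradient of the phase has length at least $c(1+|v|)$, and three integrations by parts give $|I(v)|\le CM^{-1}(1+|v|)^{-3}$. Summing over $l$ and $M$ proves (11).

The multiplier $\psi(|k|/N)e^{2\pi ij\rho|k|}$ thus has norm at most $CN^{3/2}$ from $L^1$ to $L^\infty$, and norm at most one on $L^2$. For $1\le p\le2$, the Riesz–Thorin theorem bounds its norm from $L^p$ to the dual space $L^{p'}$ by $CN^{2\beta}$. Hence

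$$
|S_j|\le CN^{2\beta}\|y\|_p^2+\sum_{|k|>N}|\hat y(k)|^2\le CN^{2\beta}\|y\|_p^2+CN^{-2s-3}\|h\|_{H^s}^2 .
$$

Together with (10), this shows (9) for $1\le p\le2$.

For $p<1$, let $\vartheta=p/(2-p)$, so that $\beta=3/(4\vartheta)$. The inequalities of Hölder and Young give

$$
CN^{3/4}\|y\|_1\le CN^{3/4}\|y\|_p^{\vartheta}\|y\|_2^{1-\vartheta}\le\tfrac12\|y\|_2+C'N^\beta\|y\|_p .
$$

Inserting this into (9) for $p=1$ completes the proof. □

Without (G), we use the constraint to recover also the frequencies at which $d$ has a local minimum. An eigenvalue is then harmful only if a nearby eigenvalue is small as well.

**Proposition 8.** *For almost every $\rho$ the following holds. For every nonempty open $\omega$ and every $\varepsilon>0$, all real $h\in L^2$ with $h\ge0$ on $\omega$ satisfy*

$$
\|h\|_{H^{-5/2-2\varepsilon}}\le C\sup_k\,\langle k\rangle^{-\varepsilon}|\widehat{Ah}(k)|\le C\|Ah\|_1 . \tag{12}
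$$

**Proof.** For $m\in\mathbb Z^2\setminus\{0\}$ and $|k|>2|m|$, define

$$
D_m(k)=\max\{d(k),\,d(k+m),\,1/|k|\}.
$$

We first show that, for almost every $\rho$,

$$
\sum_{|k|>2|m|}|k|^{-2-2\varepsilon}D_m(k)^{-2}<\infty\quad\text{for all } m\ne0 \text{ and }\varepsilon>0. \tag{13}
$$

Fix $m$ and $\rho_0>0$, and let $\rho$ range over $[\rho_0,1)$. Put $\Delta_k=\big||k+m|-|k|\big|\le|m|$. If $D_m(k)\le\tau\le1$, then $\tau\ge1/|k|$, and (3) gives

$$
\operatorname{dist}(\rho|k|-\tfrac14,\mathbb Z)\le C\tau,\qquad\operatorname{dist}(\rho\Delta_k,\mathbb Z)\le C\tau .
$$

The second condition confines $\rho$ to a bounded number of intervals of length at most $C\tau/(\Delta_k+\tau)$. Within an interval of length $\ell$, the first condition holds on a set of measure at most $C\tau(\ell+1/|k|)$. Both conditions therefore hold on a set of measure at most $C\tau^2/(\Delta_k+1/|k|)$.

We sum over dyadic $\tau$ and use $\Delta_k\ge\big|2k\cdot m+|m|^2\big|/(3|k|)$. This yields

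$$
\int_{\rho_0}^1D_m(k)^{-2}d\rho\le\frac{C|k|\log|k|}{1+\big|2k\cdot m+|m|^2\big|}.
$$

For $N\le|k|<2N$, the integer $2k\cdot m+|m|^2$ is $O(N)$ and takes each value $O(N)$ times. The integrals for these $k$ thus add up to $O(N^2\log^2N)$. Hence the series in (13) is integrable in $\rho$. Countably many choices of $m$, $\varepsilon$, and $\rho_0$ give (13).

Now let $\rho$ be admissible and satisfy (13). Take $R$, $\eta$, $K$, and $\Lambda_1$ as in (8), and let

$$
\Lambda_2=\{k:\ |k|\ge K,\ d(k)<d(k+m)\text{ whenever }0<|m|_\infty<R\}.
$$

An $R$-square contains at most two points of $\Lambda_1$ and at most one point of $\Lambda_2$. By lemmas 3 and 4(a), the set $\Lambda=\Lambda_1\cup\Lambda_2$ is observable.

If $k\notin\Lambda$ and $|k|\ge K$, then $d(k)\ge\eta D_m(k)$ for some $m$ with $0<|m|_\infty<R$. By (4) and (13),

$$
\sum_{k\notin\Lambda}\langle k\rangle^{-5-2\varepsilon}|a(k)|^{-2}<\infty .
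$$

Finitely many further terms do not affect convergence. Lemma 5 with $\gamma=5/2+2\varepsilon$ and $\hat h(k)=\widehat{Ah}(k)/a(k)$ now gives (12). □

## 4. Convergence rates

Problem (1) has a solution for every $b\in L^p$. Indeed, since $\|Lx\|_2\le\|Lx\|_q$, a minimizing sequence is bounded in $H^s$. A subsequence converges weakly in $H^s$ and uniformly. The limit is nonnegative, the fidelity term converges, and the regularization term is lower semicontinuous by Fatou's lemma.

From now on we write

$$
\gamma_p=\frac34+\frac3{2p}.
$$

**Theorem 9.** *Let $0<q\le2$, $\|Lx_{\rm true}\|_q<\infty$, $\omega\neq\emptyset$, and $\mu=\delta^p$. Every solution of (1) satisfies*

$$
\|x_\mu^+-x_{\rm true}\|_2\le C\delta^{s/(s+\gamma)}
$$

*in each of the following cases:*

*(a) $\rho$ is admissible, (G) holds, $0<p\le2$, and $\gamma=\gamma_p$;*

*(b) $\rho$ is admissible, $p=2$, and $\gamma=5/2$;*

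*(c) $\rho$ lies outside a fixed null set, $1\le p\le2$, and $\gamma>5/2$.*

*The constant depends on the image only through $\omega$ and a bound for $\|Lx_{\rm true}\|_q$.*

**Proof.** Comparison with $x_{\rm true}$ gives

$$
\frac1p\|Ax_\mu^+-b\|_p^p+\frac{\delta^p}q\|Lx_\mu^+\|_q^q\le\delta^p\Big(\frac1p+\frac1q\|Lx_{\rm true}\|_q^q\Big).
$$

The error $h=x_\mu^+-x_{\rm true}$ therefore satisfies $\|Ah\|_p\le C\delta$ and $\|h\|_{H^s}\le C$. The constraint gives $h\ge0$ on $\omega$.

Splitting the frequencies at $\langle k\rangle=N$ shows that, for $t\ge0$,

$$
\|h\|_2\le N^t\|h\|_{H^{-t}}+N^{-s}\|h\|_{H^s}. \tag{14}
$$

In case (a), take $t=3/2$ and use (7) and (9), noting that $\gamma_p=3/2+\beta$. In cases (b) and (c), take $t=\gamma$ and use (6) and (12), respectively. In all cases,

$$
\|h\|_2\le C(N^\gamma\delta+N^{-s}).
$$

The choice $N=\delta^{-1/(s+\gamma)}$ gives the result. □

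## 5. Lower bounds

Consider the neighborhood

$$
\mathcal M=\{x\in H^s:\ \|x-x_{\rm true}\|_{H^s}\le1,\ |x-x_{\rm true}|\le x_{\rm true}/2\}.
$$

All its members are nonnegative and have the same zero set. The smallest possible worst-case error is

$$
E_p(\delta)=\inf_{\mathcal R}\ \sup\{\|\mathcal R(b)-x\|_2:\ x\in\mathcal M,\ \|b-Ax\|_p\le\delta\}.
$$

The infimum is over all maps $\mathcal R:L^p\to L^2$. These may depend on $\mathcal M$, and hence on the black area.

If $x_{\rm true}\pm h\in\mathcal M$ and $\|Ah\|_p\le\delta$, then the data $b=Ax_{\rm true}$ are consistent with both images. Consequently,

$$
E_p(\delta)\ge\|h\|_2 . \tag{15}
$$

We construct two families of perturbations $h$. The first is concentrated near a point.

**Proposition 10.** *For every $\rho\in(0,1)$ and $0<p\le2$, we have $E_p(\delta)\ge c\,\delta^{s/(s+\gamma_p)}$ for all small $\delta$.*

**Proof.** After a translation, $x_{\rm true}(0)>0$. Let $\Psi\ne0$ be smooth, real, even, and supported in $\{1\le|\xi_1|\le2,\ |\xi_2|\le1\}$. Let $f_N$ be the periodization of the function on $\mathbb R^2$ with Fourier transform $\Psi(\xi_1/N,\xi_2/\sqrt N)$. Then $\hat f_N(k)=\Psi(k_1/N,k_2/\sqrt N)$, and for large $N$,

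$$
\|f_N\|_2\ge cN^{3/4},\qquad\|f_N\|_{H^s}\le CN^{s+3/4},\qquad\|f_N\|_\infty\le CN^{3/2}.
$$

The Hankel expansion [13, chapter VIII] gives, for $|\xi|\ge1$,

$$
a(\xi)=\sum_\pm e^{\pm\pi i\rho|\xi|}w_\pm(|\xi|),\qquad |w_\pm^{(l)}(r)|\le C_lr^{-3/2-l}.
$$

On the support under consideration, the function $|\xi|-|\xi_1|=\xi_2^2/(|\xi|+|\xi_1|)$ has bounded derivatives of every order in the variables $(\xi_1/N,\xi_2/\sqrt N)$, uniformly in $N$. Hence

$$
a(\xi)\Psi(\xi_1/N,\xi_2/\sqrt N)=N^{-3/2}\sum_\pm e^{\pm\pi i\rho\xi_1}\Psi_{N,\pm}(\xi_1/N,\xi_2/\sqrt N),
$$

where the $\Psi_{N,\pm}$ have a common compact support and uniformly bounded derivatives.

It follows that $Af_N$ is the periodization of a function that is bounded, for every $l$, by

$$
C_l\sum_\pm\big(1+N|u_1\pm\rho/2|+\sqrt N|u_2|\big)^{-l}.
$$

This gives $\|Af_N\|_p^p\le CN^{-3/2}$. For $p\le1$ we use the subadditivity of $t\mapsto t^p$. For $p>1$ we use the case $p=1$ and $\|Af_N\|_\infty\le C$.

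Choose a smooth $\zeta$ with $0\le\zeta\le1$ that equals one near $0$ and has support in $\{x_{\rm true}>0\}$. The function $(1-\zeta)f_N$ and its derivatives decay faster than any power of $N$. Let

$$
h=c_1N^{-s-3/4}\zeta f_N .
$$

For a small fixed $c_1>0$ and large $N$, we have $x_{\rm true}\pm h\in\mathcal M$, $\|h\|_2\ge cN^{-s}$, and $\|Ah\|_p\le CN^{-s-\gamma_p}$. Choose $N$ so that the last bound equals $\delta$, and apply (15). □

The second family oscillates along a bright closed geodesic.

**Proposition 11.** *Assume (T) and let $0<p\le2$. If $\rho^2$ is irrational, then*

$$
\limsup_{\delta\to0}\ \delta^{-s/(s+5/2)}E_p(\delta)>0 .
$$

*For almost every $\rho$ and every $\gamma\in(0,5/2)$, we have $E_p(\delta)\ge c\,\delta^{s/(s+\gamma)}$ for all small $\delta$.*

**Proof.** Let $x_{\rm true}>0$ on $\Gamma_{m,t}$. Choose a smooth, real, $1$-periodic function $\zeta\neq0$, supported so close to $t$ that $x_{\rm true}>0$ on the support of $\zeta(m\cdot u)$. With $m^\perp=(-m_2,m_1)$ and $j\in\mathbb N$, define

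$$
h_j(u)=c_1j^{-s}\zeta(m\cdot u)\cos(2\pi j\,m^\perp\cdot u).
$$

For small $c_1$, we have $x_{\rm true}\pm h_j\in\mathcal M$ and $\|h_j\|_2=cj^{-s}$.

The frequencies of $h_j$ are $k=\pm jm^\perp+lm$, $l\in\mathbb Z$, with coefficients $c_1j^{-s}\hat\zeta(l)/2$. They satisfy $0\le|k|-j|m|\le|m|l^2/j$. By (3),

$$
d(k)\le e_j+C(1+l^2)/j,\qquad e_j=\operatorname{dist}(j\rho|m|-\tfrac14,\mathbb Z).
$$

Since $\hat\zeta$ decays rapidly, (4) gives

$$
\|Ah_j\|_p\le\|Ah_j\|_2\le Cj^{-s-3/2}(e_j+1/j).
$$

The number $\rho|m|$ is irrational. Hence $e_j<3/j$ for infinitely many $j$, by the quantitative form of Kronecker's theorem [17, theorem 440]. Together with (15), this proves the first claim.

For almost every $\rho$, all $m$, and all $\varepsilon>0$, the first $N$ multiples of $\rho|m|$ have discrepancy $O(N^{-1+\varepsilon})$ modulo one [18, chapter 2]. The same then holds for the next $N$ multiples. Thus every interval $(N,2N]$ contains a $j$ with $e_j\le CN^{-1+\varepsilon}$. By (15), $E_p(CN^{-s-5/2+\varepsilon})\ge cN^{-s}$. The second claim follows because $E_p$ is nondecreasing. □

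Combining the upper and lower bounds gives the main result.

**Theorem 12.** *(a) Assume (G), let $\rho$ be admissible, and let $0<p\le2$. For all small $\delta$,*

$$
c\,\delta^{s/(s+\gamma_p)}\le E_p(\delta)\le C\delta^{s/(s+\gamma_p)} .
$$

*(b) Assume (T). For every admissible $\rho$,*

$$
0<\limsup_{\delta\to0}\ \delta^{-s/(s+5/2)}E_2(\delta)<\infty .
$$

*For almost every $\rho$ and all $1\le p\le2$, we have $E_p(\delta)=\delta^{s/(s+5/2)+o(1)}$ as $\delta\to0$.*

*All upper bounds are attained by (1) with $q=2$ and $\mu=\delta^p$.*

**Proof.** The members of $\mathcal M$ share the black area $\omega$, and $\|Lx\|_2$ is bounded on $\mathcal M$. Theorem 9 therefore holds uniformly on $\mathcal M$ for $q=2$. The lower bounds are propositions 10 and 11. □

## 6. Comparison with the unconstrained method

Let $p=q=2$ and $L=W(I-\Delta)^{s/2}$ with $W^*W=I$. Let $x_\mu$ minimize the functional in (1) without the constraint. As in the experiments of [1], we allow $\mu$ to be tuned to the exact image, and define

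$$
U(\delta)=\sup\Big\{\inf_{\mu>0}\|x_\mu-x\|_2:\ x\in\mathcal M,\ \|b-Ax\|_2\le\delta\Big\}.
$$

The following lemma serves only this comparison. Its proof uses the Fourier method applied by Bourgain [19] to ternary forms, with a short factor split off as in [20].

**Lemma 13.** *For almost every $\rho$, every $\varepsilon\in(0,1/2)$, and all large $N$, there is $k\in\mathbb Z^2$ with $cN\le|k|\le CN$ and $d(k)\le CN^{-2+2\varepsilon}$.*

**Proof.** It suffices to fix $\varepsilon$ and $\rho_0>0$, to consider $\rho\ge\rho_0$, and to let $N$ run through the powers of two. Put $V=N^\varepsilon$, $X=(N/V)^2$, and $T=XN$. Define $z_j$ by $\Phi(z_j)=j$, so that $z_j=j+\frac14+o(1)$.

Choose an integer $j\in(N,2N]$ and a prime $P\equiv1\pmod4$ in $(X,2X]$, uniformly and independently. There are at least $cX/\log N$ such primes. Let $\nu$ be the distribution of

$$
Y=\log\frac{z_j}{V\sqrt P}\in[-2,2],
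$$

and let $\kappa$ be the uniform probability density on $[-1/T,1/T]$.

We count the quadruples $(j,P,j',P')$ with $|Y-Y'|\le2/T$. If $P=P'$, then $j=j'$ for large $N$. The fractions $P/P'$ with $P\ne P'$ are distinct and at least $1/(4X^2)$ apart. For given $j$ and $j'$, they must lie in an interval of length $C/T$. The count is therefore at most $XN+N^2(CX^2/T+1)\le CXN$. Hence

$$
\|\kappa*\nu\|_2^2\le T\,{\rm Prob}(|Y-Y'|\le2/T)\le C\log^2N . \tag{16}
$$

Let $\lambda_0$ be Lebesgue measure on $I=[\log\rho_0-3,3]$. Let $\lambda$ have mass $1/l$ at each point $\log(V/l)\in I$ with $l\in\mathbb N$. Both measures have bounded total mass. We claim that, for some $c>0$,

$$
|\hat\lambda(\tau)-\hat\lambda_0(\tau)|\le CN^{-c},\qquad|\tau|\le N^7. \tag{17}
$$

For $|\tau|\le\sqrt V$, comparing the sum with the integral gives the bound $C(1+|\tau|)/V$. For larger $|\tau|$, we have $|\hat\lambda_0(\tau)|\le C/|\tau|$. For $\hat\lambda$ we use van der Corput's estimate [21, chapter 2]: for $n\ge2$ and an interval $J\subset(V',2V']$,

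$$
\Big|\sum_{l\in J}l^{i\tau}\Big|\le C_nV'\Big(\big(|\tau|/V'^{\,n}\big)^{1/(2^n-2)}+|\tau|^{-1}\Big).
$$

The range of $l$ is covered by boundedly many such intervals, with $V'$ comparable to $V$. Taking $n>7/\varepsilon$ and summing by parts proves (17).

We also have $\int_{|\tau|>N^7}|\hat\kappa|^2\le CT^2N^{-7}\le C/N$. Plancherel's theorem, (16), and (17) now give

$$
\|\kappa*\nu*(\lambda-\lambda_0)\|_2^2\le CN^{-c}.
$$

On $[\log\rho_0,0]$ we have $\kappa*\nu*\lambda_0=1$. Therefore $\kappa*\nu*\lambda$ vanishes there only on a set of measure at most $CN^{-c}$.

By the Borel–Cantelli lemma, for almost every $\rho$ and all large $N$ there are $j$, $P$, and $l$ with

$$
\big|\log\big(\rho\, l\sqrt P/z_j\big)\big|\le1/T .
$$

Since $P$ is a sum of two squares, $l\sqrt P=|k|$ for some $k\in\mathbb Z^2$. Then $\big|\rho|k|-z_j\big|\le CN/T=CN^{-2+2\varepsilon}$, and (3) completes the proof. □

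**Theorem 14.** *The following statements hold whatever the black area of $x_{\rm true}$ is.*

*(a) For almost every $\rho$ and every $\gamma\in(0,7/2)$, we have $U(\delta)\ge c\,\delta^{s/(s+\gamma)}$ for all small $\delta$.*

*(b) Let $r(\delta)>0$ tend to zero as $\delta\to0$. There is a residual set of admissible diameters for which $\limsup_{\delta\to0}U(\delta)/r(\delta)=\infty$.*

**Proof.** Let $\zeta\ge0$ be smooth, nonzero, and supported in $\{x_{\rm true}>0\}$. Put $h=c_1|k|^{-s}\zeta(u)\cos(2\pi k\cdot u)$ with $c_1$ small. Then $\hat h(k)=c_1|k|^{-s}(\hat\zeta(0)+\hat\zeta(2k))/2$. For large $|k|$, one of the images $x=x_{\rm true}\pm h\in\mathcal M$ therefore satisfies

$$
c|k|^{-s}\le|\hat x(k)|\le C|k|^{-s}.
$$

Obtain $b$ from $Ax$ by deleting the frequencies $\pm k$. The unconstrained problem is diagonal in the Fourier basis, so $\hat x_\mu(k)=0$ for every $\mu$. Hence

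$$
U\big(C|k|^{-s}|a(k)|\big)\ge c|k|^{-s}. \tag{18}
$$

Statement (a) follows from (18), (4), and lemma 13.

For (b), choose $0<\tau_k\le1/|k|$ such that $r(\delta)\le|k|^{-s-1}$ for $\delta\le\tau_k$. For each $n$, consider the diameters with $|a(k)|<\tau_k$ for some $|k|>n$. They form an open set. This set is dense, since it contains all numbers $z_j/|k|\in(0,1)$ with $|k|>n$.

Intersect these sets over $n$ and remove the inadmissible diameters. The result is a residual set. For each of its elements, (18) gives $U(\delta_k)/r(\delta_k)\ge c|k|$ for infinitely many $k$, where $\delta_k=C|k|^{-s}|a(k)|$. □

Thus, for almost every diameter, an arbitrarily small black area makes the worst-case order of the constrained method strictly better than that of the unconstrained one. Over all admissible diameters the gain has no bound, since theorem 9(b) applies also to the diameters of theorem 14(b).

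## 7. White Gaussian noise

Now let $b=Ax+\sigma\xi$, where $\xi$ is real Gaussian white noise on $\mathbb T^2$. In this model the position of the black area does not affect the exponent. The estimator below uses the constraint, but it is not of the form (1).

**Theorem 15.** *For almost every $\rho$ and every $x_{\rm true}$ with $\omega\ne\emptyset$,*

$$
\inf_{\tilde x}\sup_{x\in\mathcal M}\big(\mathbb E\|\tilde x-x\|_2^2\big)^{1/2}=\sigma^{s/(s+5/2)+o(1)},\qquad\sigma\to0,
$$

*where the infimum is over all estimators. Every exponent below $s/(s+5/2)$ is attained by an estimator whose only prior information is nonnegativity and a bound for the $H^s$ norm.*

**Proof.** Fix $\varepsilon>0$ and put $\|y\|_*=\sup_k\langle k\rangle^{-\varepsilon}|\hat y(k)|$. The random variable $Z=\|\xi\|_*$ has finite moments, because $\mathbb EZ^l\le C_l\sum_k\langle k\rangle^{-\varepsilon l}<\infty$ for $l>2/\varepsilon$.

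Consider the nonnegative functions in an $H^s$-ball that is centered at zero and contains $\mathcal M$. Enumerate a countable $L^2$-dense subset of them. Let $\tilde x$ be the first element for which $\|A\tilde x-b\|_*$ is within $\sigma$ of the infimum. Then $\|A(\tilde x-x)\|_*\le\sigma(2Z+1)$, and $\tilde x-x\ge0$ on $\omega$. By (12) and (14),

$$
\|\tilde x-x\|_2\le C\big(N^{5/2+2\varepsilon}\sigma(2Z+1)+N^{-s}\big).
$$

The choice $N=\sigma^{-1/(s+5/2+2\varepsilon)}$ gives the upper bound.

The lower bound is a standard hypercube argument. Let $\psi=\Delta\psi_0$ with $0\ne\psi_0\in C_c^\infty(\mathbb R^2)$. In a fixed closed disc on which $x_{\rm true}>0$, place at least $cN^2$ disjointly supported translates $h_i$ of $c_1N^{-s}\psi(Nu)$.

For every integer $l\ge0$ and all signs, $\|\sum_i\pm h_i\|_{H^l}\le C_lc_1N^{l-s}$. By interpolation, $x_{\rm true}+\sum_i\pm h_i\in\mathcal M$ when $c_1$ is small. Moreover,

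$$
\|h_i\|_2=cN^{-s-1},\qquad\|Ah_i\|_2\le C\|h_i\|_2^{1/4}\|h_i\|_{H^{-2}}^{3/4}\le CN^{-s-5/2}.
$$

Take $N=\sigma^{-1/(s+5/2)}$. The Kullback–Leibler divergence between two images that differ in one sign is then $2\|Ah_i\|_2^2/\sigma^2\le C$. By Assouad's lemma [22, theorem 2.12], every estimator gets a fixed fraction of the signs wrong in expectation, for some choice of signs. Its mean squared error is thus at least $cN^2N^{-2s-2}=cN^{-2s}$. □

## 8. Conclusions

For periodic out-of-focus blur, the nonnegativity constraint turns an unknown black area into a gain in the order of convergence. For admissible diameters and $p=2$, the optimal order is $s/(s+3/2)$ under (G) and $s/(s+5/2)$ under (T). Unconstrained Tikhonov regularization has order at most $s/(s+7/2)$ for almost every diameter. Under (G) we found the optimal order for all $0<p\le2$. Knowing the black area would not improve any of these optimal orders.

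Some cases are not settled here. We have not determined the optimal order under (T) for $p<1$, nor for borderline images in which every closed geodesic meets the zero set but some geodesic misses its interior. The lower bounds concern $H^s$-neighborhoods, so smaller classes defined by $q<2$ may allow faster rates. Finally, the bounds for (1) concern global minimizers, which iterative methods need not find when $p<1$ or $q<1$.

## References

[1] Buccini A, Pasha M and Reichel L 2020 Modulus-based iterative methods for constrained $\ell_p$–$\ell_q$ minimization *Inverse Problems* **36** 084001

[2] Neubauer A 1988 Tikhonov-regularization of ill-posed linear operator equations on closed convex sets *J. Approx. Theory* **53** 304–20

[3] Flemming J and Hofmann B 2011 Convergence rates in constrained Tikhonov regularization: equivalence of projected source conditions and variational inequalities *Inverse Problems* **27** 085001

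[4] Clason C, Kaltenbacher B and Resmerita E 2018 Regularization of ill-posed problems with non-negative solutions (arXiv:1805.01722)

[5] Donoho D L, Johnstone I M, Hoch J C and Stern A S 1992 Maximum entropy and the nearly black object *J. R. Stat. Soc.* B **54** 41–81

[6] Johnstone I M and Raimondo M 2004 Periodic boxcar deconvolution and Diophantine approximation *Ann. Stat.* **32** 1781–804

[7] Meister A 2008 Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions *Inverse Problems* **24** 015003

[8] Belomestny D and Goldenshluger A 2021 Density deconvolution under general assumptions on the distribution of measurement errors *Ann. Stat.* **49** 615–49

[9] Bardos C, Lebeau G and Rauch J 1992 Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary *SIAM J. Control Optim.* **30** 1024–65

[10] Kahane J-P 1962 Pseudo-périodicité et séries de Fourier lacunaires *Ann. Sci. École Norm. Sup.* **79** 93–150

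[11] Jaffard S 1990 Contrôle interne exact des vibrations d'une plaque rectangulaire *Port. Math.* **47** 423–9

[12] Cheng J and Yamamoto M 2000 One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization *Inverse Problems* **16** L31–8

[13] Stein E M 1993 *Harmonic Analysis* (Princeton, NJ: Princeton University Press)

[14] Anantharaman N and Léautaud M 2014 Sharp polynomial decay rates for the damped wave equation on the torus *Anal. PDE* **7** 159–214

[15] Olver F W J, Lozier D W, Boisvert R F and Clark C W (ed) 2010 *NIST Handbook of Mathematical Functions* (Cambridge: Cambridge University Press)

[16] Strichartz R S 1970 Convolutions with kernels having singularities on a sphere *Trans. Am. Math. Soc.* **148** 461–71

[17] Hardy G H and Wright E M 1979 *An Introduction to the Theory of Numbers* 5th edn (Oxford: Clarendon)

[18] Kuipers L and Niederreiter H 1974 *Uniform Distribution of Sequences* (New York: Wiley)

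[19] Bourgain J 2016 A quantitative Oppenheim theorem for generic diagonal quadratic forms (arXiv:1604.02087)

[20] Matomäki K and Radziwiłł M 2016 Multiplicative functions in short intervals *Ann. Math.* **183** 1015–56

[21] Graham S W and Kolesnik G 1991 *Van der Corput's Method of Exponential Sums* (Cambridge: Cambridge University Press)

[22] Tsybakov A B 2009 *Introduction to Nonparametric Estimation* (New York: Springer)
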